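# The Price of Robustness in Consensus Ranking: Optimal Breakdown Functions and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus ranking should fit the data and should move little when part of the data is corrupted. We determine how far these goals are compatible for the normalized Kendall tau distance, in the worst case over distributions. We consider all randomized statistics on $n$ items whose expected loss exceeds that of Kemeny's median by at most $\eta$. An adversary who does not see the random seed tries to displace the output by a fixed amount $\delta$, in Wasserstein distance. For $n\ge 1/\eta$, the largest contamination that can be withstood is of order $\eta^{3/2}$, up to a polylogarithmic factor in $1/\eta$, when $0<\delta<1/2$. It is of order $\eta$ when $1/2<\delta<1$. Thus, with many items and $\delta<1/2$, resisting a contamination $\varepsilon$ costs an excess loss of about $\varepsilon^{2/3}$. We also obtain the rate for $n\le1/\eta$, up to constants. The impossibility result embeds an error-correcting code among the near-medians of a distribution. The matching statistic passes a barrier of order $\eta^2$ that, for $n\ge1/\eta^2$, applies to every guarantee of stability in total variation.

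## 1. Introduction

Systems that aggregate preferences receive fake reviews, coordinated votes and plain errors, and their output is useful only if a small share of such data cannot overturn it. The standard summary of a distribution of rankings, Kemeny's median, offers no such protection: an arbitrarily small perturbation can reverse it. Goibert et al. (2023) quantified this weakness by adapting the *breakdown function* of robust statistics to rankings. They bounded it for classical medians, proposed merging similar items into buckets, and observed on examples that this gains much robustness for little loss. Their work raises a basic question: *how much loss must any statistic accept in order to reach a given level of robustness?*

Related work approaches this question from several sides. Le Caillec et al. (2026) compare classical consensus rules under contamination, and Liang et al. (2025) stabilize score-based rankings by returning sets of rankings. Differentially private aggregation (Hay et al., 2017; Alabi et al., 2022; Hillebrand et al., 2025) makes the whole law of the output insensitive to the data. This is more than robustness requires, since a robust consensus may change often, provided it changes little. The weaker requirement is studied for graph and constraint problems under the name of *sensitivity* (Varma & Yoshida, 2023), with lower bounds from probabilistically checkable proofs (Fleming & Yoshida, 2024) and locally testable codes (Yoshida & Zhang, 2026). These results do not identify the tradeoff for consensus ranking.

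This paper identifies it, in the worst case over distributions and against an adversary who does not see the random seed. For an additive excess loss $\eta$ and many items, elementary arguments place the tolerable contamination between the orders $\eta^2$ and $\eta$. We prove that the exponent is $3/2$ for every fixed attack amplitude below $1/2$, and $1$ for every fixed amplitude strictly between $1/2$ and $1$.

Section 2 sets up the problem and lists the contributions. Section 3 states the bounds on the optimal breakdown function, and Section 4 constructs the statistics that attain them. Complete proofs are in the appendices.

## 2. Framework and Problem Statement

A ranking of $n\ge2$ items is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. We write $N=\binom n2$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Throughout, $0<\eta\le1/4$.

### 2.1. Ranking Data and Randomized Statistics

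The Kendall tau distance $d_\tau(\sigma,\nu)$ is the fraction of the $N$ pairs that $\sigma$ and $\nu$ order differently. For a distribution $p$ on $\mathfrak S_n$, put
$$L_p(\nu)=\mathbb E_{\Sigma\sim p}\,d_\tau(\nu,\Sigma),\qquad L_p^\star=\min_\nu L_p(\nu).$$
The minimizers are the *Kemeny medians* of $p$, and $L_p(\nu)-L_p^\star$ is the *excess loss* of $\nu$.

**Definition 2.1** (Accurate statistic). A *statistic* $T$ maps each distribution $p$ on $\mathfrak S_n$ to a distribution $T(p)$ on $\mathfrak S_n$, the law of its output. It is *$\eta$-accurate* if $\mathbb E_{\nu\sim T(p)}L_p(\nu)\le L_p^\star+\eta$ for every $p$.

No symmetry or efficiency is required, and $T$ may use more of $p$ than its pairwise marginals.

### 2.2. Robust Statistics

We compare output laws by the Wasserstein distance $W$, the minimum of $\mathbb E\,d_\tau(\nu,\nu')$ over all couplings. It has been used for ranking distributions by Achab et al. (2019).

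**Definition 2.2** (Optimal breakdown function). For an attack amplitude $\delta\in(0,1)$, and with $\inf\emptyset=1$, let
$$\varepsilon^\star_{p,T}(\delta)=\inf\{\mathrm{TV}(p,q):W(T(p),T(q))\ge\delta\},\qquad 
\mathcal E(n,\eta,\delta)=\sup_{T\ \eta\text{-accurate}}\ \inf_p\ \varepsilon^\star_{p,T}(\delta).$$
Replacing $W$ by $\mathrm{TV}$ defines $\mathcal E^{\rm TV}(n,\eta,\delta)$.

For deterministic statistics, $\varepsilon^\star_{p,T}$ is the breakdown function of Goibert et al. (2023). For randomized ones, it describes an adversary who knows $p$ and $T$ but not the seed. Since $W\le\mathrm{TV}$, we have $\mathcal E^{\rm TV}\le\mathcal E$.

**Bucket rankings as a special case.** A bucket ranking, that is, a ranking with ties, becomes a random ranking when its ties are broken uniformly. The symmetric Hausdorff distance $H^{(1/2)}$ of Goibert et al. charges $1/N$ for each reversed pair and $1/(2N)$ for each pair tied on one side only. This is the expected value of $d_\tau$ under a common random tie-break. Tie-breaking therefore preserves the $H^{(1/2)}$ loss, and $W\le H^{(1/2)}$. Hence our upper bounds on $\mathcal E$ apply to all bucket statistics evaluated with $H^{(1/2)}$.

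### 2.3. Challenges and Contributions

Two opposite rankings with nearly equal weights show that $\mathcal E=O(\eta)$ for fixed $\delta$. A stronger bound needs a distribution with a great many near-medians, and no gradual way to pass between them.

**Contribution 1.** We construct such distributions and prove that $\mathcal E=O\big(\eta/\sqrt{\min(n,1/\eta)}\big)$ for every fixed $\delta<1/2$ (Theorem 3.1). The threshold $1/2$ is sharp (Proposition 3.3).

The usual stabilization tools, such as subsampling and noise addition, come with guarantees in total variation. Such guarantees are too demanding here.

**Contribution 2.** We determine $\mathcal E^{\rm TV}$ up to constants for fixed $\delta$. It is of order $\eta^2$ when $n\ge1/\eta^2$ (Theorem 3.4).

A better statistic must let most of its output vary gradually, and confine its jumps to a small discrete part.

**Contribution 3.** We define the *Pivot statistic*, whose discrete part has $O(\eta^{-1}\log^3(1/\eta))$ bits for every $n$. For $n\ge1/\eta$, it matches Theorem 3.1 up to a factor $O(\log^4(1/\eta))$ (Theorem 4.2).

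## 3. Robustness - The Optimal Breakdown Function

### 3.1. Amplitudes Below One Half

Our first result limits the robustness of every accurate statistic.

**Theorem 3.1.** *For every $\delta_0\in(0,1/2)$ there is $C=C(\delta_0)$ such that, for all $n\ge2$, $\eta\le1/4$ and $0<\delta\le\delta_0$,*
$$\mathcal E(n,\eta,\delta)\le\frac{C\,\delta\,\eta}{\sqrt{\min(n,1/\eta)}}.$$

*Sketch of proof.* The details are in Appendix B. Take $r$ of order $\min(n,1/\eta)$. We build a distribution on $O(r)$ items whose rankings of excess loss at most $c/r$ form exponentially many clusters, at mutual distance at least nearly $1/2$. We then add $r$ independent random components, each of mass $O(\eta/\sqrt r)$. An accurate statistic must choose a cluster correlated with these components. Resampling a bounded number of them forces it into another cluster with probability close to one. ∎

The bound is attained up to a constant for $n\le1/\eta$, and up to a polylogarithmic factor otherwise.

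**Theorem 3.2.** *There is an absolute $c>0$ such that, for all $n\ge2$, $\eta\le1/4$ and $\delta\in(0,1)$,*
$$\mathcal E(n,\eta,\delta)\ge\frac{c\,\delta\,\eta}{\min\big(\sqrt n,\ \eta^{-1/2}\log^4(1/\eta)\big)}.$$

*Proof.* If $W(T(p),T(q))\le M\,\mathrm{TV}(p,q)$ for all $p,q$, with $M\ge1$, then $\varepsilon^\star_{p,T}(\delta)\ge\delta/M$. Apply this to Proposition 4.1(ii) and Theorem 4.2. ∎

**The two-thirds law.** Fix $\delta<1/2$, let $\varepsilon$ be small and let $n\ge\varepsilon^{-2/3}$. By the two theorems, the least worst-case excess loss of a statistic with $\varepsilon^\star_{p,T}(\delta)\ge\varepsilon$ at every $p$ lies between
$$c_\delta\,\varepsilon^{2/3}\qquad\text{and}\qquad C_\delta\,\varepsilon^{2/3}\log^{8/3}(1/\varepsilon).$$

### 3.2. Amplitudes Above One Half

Making the output uncorrelated with its former value is much cheaper than making it negatively correlated.

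**Proposition 3.3.** *For $1/2<\delta<1$,*
$$4\eta\sqrt{2\delta-1}\ \le\ \mathcal E(n,\eta,\delta)\ \le\ \frac{2\eta}{1-\delta}.$$
*The upper bound holds for all $\delta\in(0,1)$.*

*Proof.* See Appendix D.1. ∎

### 3.3. Stability in Total Variation

**Theorem 3.4.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for all $n\ge2$ and $\eta\le1/4$,*
$$\frac{c_\delta\,\eta}{\sqrt{\min(n,\eta^{-2})}}\le\mathcal E^{\rm TV}(n,\eta,\delta)\le\frac{C_\delta\,\eta}{\sqrt{\min(n,\eta^{-2})}}.$$

*Proof.* See Appendix D.3. ∎

This is the counterpart of known bounds for private aggregation (Alabi et al., 2022; Hillebrand et al., 2025), and we include it for comparison. For fixed $\delta<1/2$, the two notions of stability have the same rate up to $n=1/\eta$. Beyond that point, $\mathcal E$ stays near $\eta^{3/2}$ while $\mathcal E^{\rm TV}$ falls to order $\eta^2$.

## 4. Robust Consensus Ranking Statistics

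### 4.1. Naïve Statistics

Let $m(\sigma)=N^{-1/2}(\operatorname{sgn}(\sigma(i)-\sigma(j)))_{i<j}$, a unit vector, and let $m(p)=\mathbb E_p\,m(\Sigma)$. Then
$$L_p(\nu)=\tfrac12\big(1-\langle m(p),m(\nu)\rangle\big).\tag{1}$$

**Proposition 4.1.** *The following statistics are $\eta$-accurate.*

1. *A Kemeny median of $\lceil1/(4\eta^2)\rceil$ independent draws from $p$. It satisfies* (i) $\mathrm{TV}(T(p),T(q))\le\eta^{-2}\,\mathrm{TV}(p,q)$.
2. *A maximizer of $\langle m(p)+c\eta n^{-1/2}\Gamma,m(\nu)\rangle$, where $\Gamma$ is standard Gaussian and $c$ is a small absolute constant. It satisfies* (ii) $\mathrm{TV}(T(p),T(q))\le\frac{\sqrt n}{c\eta}\mathrm{TV}(p,q)$.

Both constructions are standard; see Hillebrand et al. (2025) for the second. Appendix D.2 gives the proofs.

### 4.2. Pivot Statistic

The Pivot statistic distributes the items among $B$ ordered buckets. It first selects the buckets of $t$ random items, the *pivots*. It then places all items by solving a concave program, whose solution varies gradually with $p$.

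Enumerating the assignments of a sample goes back to Arora et al. (1999); see also Frieze & Kannan (1999) for ordering problems. We use the sample to linearize the convex part of a quadratic objective, in the spirit of Vavasis (1992). The sampling error then enters squared, so that about $1/\eta$ pivots suffice.

**Parameters.** Set
$$\beta=\frac\eta8,\quad B=\Big\lceil\frac1\beta\Big\rceil,\quad\rho=2+\log B,\quad t=\Big\lceil\frac{\rho^2}\beta\Big\rceil,\quad\lambda=\frac\beta\rho,\quad\Lambda=3\rho,\quad a=\frac\lambda{2\Lambda^2},\quad b=\frac\beta{t\rho}.$$
Let $S$ be the $B\times B$ matrix $S_{cc'}=\operatorname{sgn}(c-c')$, and let $R=(S^\top S)^{1/2}$.

**A concave surrogate.** Fix pivots $I_1,\dots,I_t\in[n]$. A *guess* is a vector $h\in[B]^t$. A *fractional assignment* is a tuple $x=(x_1,\dots,x_n)$ of probability vectors on $[B]$. For a ranking $\sigma$, let $c_i=\lceil B\sigma(i)/n\rceil$ be the *cell* of item $i$. Define
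$$Q=\frac1n\sum_{i=1}^ne_{c_i}\otimes x_i,\qquad\widehat Q=\frac1t\sum_{l=1}^te_{c_{I_l}}\otimes e_{h_l},$$
$$f_\sigma(x,h)=\langle Q,(S\otimes S)Q\rangle-\langle Q-\widehat Q,(R\otimes R)(Q-\widehat Q)\rangle.\tag{2}$$
The first term is a discretized Kendall correlation between $\sigma$ and $x$. The second penalizes disagreement with the guess and makes $f_\sigma$ concave in $x$.

Appendix C.1 gives explicit Euclidean vectors such that $f_\sigma(x,h)=\langle\phi(\sigma),\psi(x,h)\rangle$. Put
$$\theta_p=\mathbb E_p\,\phi(\Sigma),\qquad\Omega(x)=\frac1n\sum_{i,c}x_{ic}\log(Bx_{ic}),\qquad V_h(u)=\max_x\big\{\langle u,\psi(x,h)\rangle-\lambda\Omega(x)\big\}.$$

> **Algorithm 1: Pivot statistic**
>
> **Input:** distribution $p$, accuracy $\eta$.
>
> 1. Draw $I_1,\dots,I_t$ independently and uniformly in $[n]$.
> 2. Find the minimizer $u$ of $\ b\log\sum_he^{V_h(u)/b}+\|u-\theta_p\|^2/(2a)$.
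> 3. Draw a guess $h$ with probability $w_h\propto e^{V_h(u)/b}$.
> 4. Find the maximizer $x$ in the definition of $V_h(\theta_p)$.
> 5. Independently for each $i$, put item $i$ in a bucket drawn from $x_i$.
>
> **Output:** the resulting bucket ranking, with ties broken uniformly.

Step 3 is an exponential mechanism (McSherry & Talwar, 2007). Used directly at $\theta_p$, its sensitivity bound would be proportional to the logarithm of the number of guesses. Step 2 replaces this logarithm by its square root, which produces the exponent $3/2$.

**Theorem 4.2.** *For every $n\ge2$, the Pivot statistic is $\eta$-accurate and satisfies*
$$W(T(p),T(q))\le36\,\rho^4\beta^{-3/2}\,\mathrm{TV}(p,q)=O\big(\eta^{-3/2}\log^4(1/\eta)\big)\,\mathrm{TV}(p,q).$$
*One common random seed realizes this bound for all pairs $p,q$.*

*Proof.* See Appendix C. ∎

## 5. Conclusion

For the Kendall tau distance and $n\ge1/\eta$ items, the optimal worst-case breakdown function at excess loss $\eta$ has exponent $3/2$ for fixed amplitudes in $(0,1/2)$, and exponent $1$ for fixed amplitudes in $(1/2,1)$. No use of ties or randomization improves these exponents. We have not determined the power of the logarithm when $n>1/\eta$, nor the rate at $\delta=1/2$ exactly. The positive results concern expected additive loss and assume that the attack is chosen independently of the seed.

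## References

- Achab, M., Korba, A., Clémençon, S. Dimensionality reduction and (bucket) ranking: a mass transportation approach. *ALT*, 2019.
- Alabi, D., Ghazi, B., Kumar, R., Manurangsi, P. Private rank aggregation in central and local models. *AAAI*, 2022.
- Arora, S., Karger, D., Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
- Bun, M., Ullman, J., Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- de la Vega, W. F. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory B*, 1983.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
- Fleming, N., Yoshida, Y. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.
- Frieze, A., Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
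- Gallager, R. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- Goibert, M., Calauzènes, C., Irurozki, E., Clémençon, S. Robust consensus in ranking data analysis: definitions, properties and computational issues. *ICML*, 2023.
- Hay, M., Elagina, L., Miklau, G. Differentially private rank aggregation. *SDM*, 2017.
- Hillebrand, Q., Manurangsi, P., Suppakitpaisarn, V., Vajanopath, P. Improved differentially private algorithms for rank aggregation. arXiv:2511.11319, 2025.
- Kleinberg, J., Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- Le Caillec, K., Van Elst, A., Colin, I., Clémençon, S. Decentralized ranking aggregation via gossip: convergence and robustness. arXiv:2602.22847, 2026.
- Liang, R., Soloff, J. A., Barber, R. F., Willett, R. Assumption-free stability for ranking problems. arXiv:2506.02257, 2025.
- Mathias, R. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
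- McGarvey, D. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- McSherry, F., Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Sipser, M., Spielman, D. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- Varma, N., Yoshida, Y. Average sensitivity of graph algorithms. *SIAM J. Comput.*, 2023.
- Vavasis, S. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 1992.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yoshida, Y., Zhang, Z. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

## A. Notation for the Appendices

Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. For a binary word $y$, $|y|$ is its Hamming weight. Auxiliary instances have $n_0$ items and $N_0=\binom{n_0}2$ pairs. Symbols introduced in Appendix B are local to it.

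An *arc* $u\to v$ is *violated* by a ranking that puts $v$ before $u$. A distribution *realizes* a set of arcs if it never violates them and orders every other pair each way with probability $1/2$. In that case
$$N_0L_p(\nu)=\text{const}+\#\{\text{arcs violated by }\nu\}.\tag{3}$$

As in McGarvey (1953), three kinds of arc sets can be realized: a matching, all arcs of a linear order on a subset, and all arcs from a set $X$ to a disjoint set $Y$. To do so, make each matched pair, or the subset, or $X\cup Y$, a contiguous group ordered as required, with uniform orders inside $X$ and $Y$. Then order the groups and the remaining items uniformly.

## B. Proof: Upper Bound on the Breakdown Function

### B.1. Reducing the Number of Items

**Lemma B.1.** *Let $2\le n_0\le n$, $\ell=\lfloor n/n_0\rfloor$ and $\chi=\ell^2N_0/N$, so that $\chi\ge(1-n_0/n)^2(1-1/n_0)$. Let $T$ be $\eta$-accurate on $n$ items. There are an $(\eta/\chi)$-accurate statistic $T_0$ on $n_0$ items and a $\mathrm{TV}$-preserving map $p\mapsto\tilde p$ such that*
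$$W(T(\tilde p),T(\tilde q))\ge\chi\,W(T_0(p),T_0(q)),\qquad\mathrm{TV}(T(\tilde p),T(\tilde q))\ge\mathrm{TV}(T_0(p),T_0(q)).$$

*Proof.* Replace each of the $n_0$ items by a contiguous block of $\ell$ items in a fixed order. Put the leftover items last, in a fixed order. This maps $p$ to $\tilde p$ and gives $L^\star_{\tilde p}\le\chi L_p^\star$.

Let $X$ contain one uniform item from each block, independently. Define $T_0(p)$ as the law of $\nu|_X$ for $\nu\sim T(\tilde p)$. Counting only pairs from different blocks gives
$$d_\tau(\nu,\nu')\ge\chi\,\mathbb E_X\,d_\tau(\nu|_X,\nu'|_X)\quad\text{for all }\nu,\nu'.$$
This proves the bound on $W$. It also gives $L_{\tilde p}(\nu)\ge\chi\,\mathbb E_XL_p(\nu|_X)$, which proves accuracy. Finally, random restriction cannot increase total variation. ∎

### B.2. Forcing an Accurate Statistic to Jump

Suppose that the items include $v_1,\dots,v_r$ and a disjoint set $Z$ of size $r$. Define $s(\nu)\in[-1,1]^r$ by
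$$s_i(\nu)=\frac1r\sum_{z\in Z}\operatorname{sgn}(\nu(v_i)-\nu(z)).$$
The next lemma adapts the tracing method of Bun et al. (2014) and Dwork et al. (2015).

**Lemma B.2.** *For $\zeta,\kappa\in(0,1]$ there is $A\ge1$ such that the following holds for all $r\ge r_0(\zeta,\kappa)$. Assume that:*

- *(a) $p_0$ is a distribution and $\mathcal C\subseteq\{0,1\}^r$ is a linear code of dimension at least $\kappa r$, and for each $y\in\mathcal C$ some Kemeny median of $p_0$ has $s=2y-\mathbf 1$;*
- *(b) $\hat s:\mathfrak S_{n_0}\to[-1,1]^r$ satisfies $\|\hat s(\nu)-s(\nu)\|\le\sqrt r/A$ for all $\nu$;*
- *(c) $T_0$ is $\eta_0$-accurate, with $0<A\eta_0N_0\le r^{3/2}$.*

*Then there are $p,q$ with $\mathrm{TV}(p,q)\le A\eta_0N_0r^{-5/2}$ such that every coupling $(\nu,\nu')$ of $T_0(p)$ and $T_0(q)$ satisfies, with probability at least $1-6\zeta$,*
$$\hat s(\nu)\ne\hat s(\nu')\quad\text{and}\quad\max\big(L_{p_0}(\nu),L_{p_0}(\nu')\big)\le L^\star_{p_0}+A\eta_0.\tag{4}$$

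*Proof.* Let $\Xi$ be an $r\times r$ matrix of independent uniform signs, with rows $\xi^1,\dots,\xi^r$. There is an absolute $C_0\ge1$ such that $\|\Xi\|\le C_0\sqrt r$ with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.4.5). Set
$$j=\Big\lceil\frac{1024\,C_0^2}{\kappa^2\zeta}\Big\rceil,\qquad A=\frac{64j}{\zeta\kappa},\qquad w=\frac{32\,\eta_0N_0}{\zeta\kappa r^{3/2}}\le\frac12,\qquad\mu=\frac{w\sqrt r}4.$$

*A random instance.* For $\xi\in\{\pm1\}^r$, let $b_\xi$ be the equal mixture of two distributions. One realizes all arcs from $Z$ to $\{v_i:\xi_i=1\}$. The other realizes all arcs from $\{v_i:\xi_i=-1\}$ to $Z$. By (3), $N_0L_{b_\xi}(\nu)=\text{const}-\frac r4\langle\xi,s(\nu)\rangle$. Put
$$p_\Xi=(1-w)p_0+\frac wr\sum_{k=1}^rb_{\xi^k},\qquad g=r^{-1/2}\sum_{k=1}^r\xi^k.$$
Then
$$N_0L_{p_\Xi}(\nu)=\text{const}+(1-w)N_0\big(L_{p_0}(\nu)-L^\star_{p_0}\big)-\mu\langle g,s(\nu)\rangle.\tag{5}$$

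*Accuracy forces correlation.* Choose a set $I$ of $\dim\mathcal C$ coordinates on which $\mathcal C$ projects bijectively. Let $y$ be a codeword determined by $(g_i)_{i\in I}$ with $(2y_i-1)g_i=|g_i|$ on $I$. The $g_i$ are independent and centered, with $\mathbb Eg_i^2=1$ and $\mathbb Eg_i^4\le3$, so Hölder's inequality gives $\mathbb E|g_i|\ge1/2$. Hence $\langle g,2y-\mathbf 1\rangle$ has mean at least $\kappa r/2$ and variance at most $r$.

Draw $\nu\sim T_0(p_\Xi)$. Call $(\Xi,\nu)$ *typical* if
$$\|\Xi\|\le C_0\sqrt r,\qquad\langle g,2y-\mathbf 1\rangle\ge\kappa r/4,\qquad L_{p_\Xi}(\nu)\le L^\star_{p_\Xi}+\eta_0/\zeta.$$
By the Chebyshev and Markov inequalities, this has probability at least $1-2\zeta$ for large $r$.

For a typical pair, use (5) to compare $\nu$ with the median of $p_0$ attached to $y$. Since $\eta_0N_0/\zeta=\mu\kappa r/8$, we get
$$(1-w)N_0\big(L_{p_0}(\nu)-L^\star_{p_0}\big)-\mu\langle g,s(\nu)\rangle\le-\mu\kappa r/8.$$
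Thus $\langle g,s(\nu)\rangle\ge\kappa r/8$. Moreover $\|g\|\le C_0\sqrt r$. Together with (b), this yields
$$\langle g,\hat s(\nu)\rangle\ge\frac{\kappa r}{16},\qquad L_{p_0}(\nu)-L^\star_{p_0}\le\frac{2\mu C_0r}{N_0}\le A\eta_0.\tag{6}$$

*Resampling.* Let $J$ be an independent uniform $j$-subset of $[r]$. Obtain $\Xi'$ by resampling the rows in $J$. Then $\mathrm{TV}(p_\Xi,p_{\Xi'})\le jw/r\le A\eta_0N_0r^{-5/2}$. Given $(\Xi,\Xi',J)$, draw $(\nu,\nu')$ from a coupling of $T_0(p_\Xi)$ and $T_0(p_{\Xi'})$ that minimizes the probability of (4). Define
$$Y(x)=r^{-1/2}\sum_{k\in J}\langle\xi^k,x\rangle.$$

The conditional law of $\nu$ depends only on $\Xi$, so $J$ is independent of $(\Xi,\nu)$. If this pair is typical, the $r$ numbers $r^{-1/2}\langle\xi^k,\hat s(\nu)\rangle$ have mean at least $\kappa/16$ and mean square at most $C_0^2$. A sum of $j$ of them, sampled without replacement, has variance at most $jC_0^2$. By Chebyshev's inequality, $Y(\hat s(\nu))>j\kappa/32$ with conditional probability at least $1-\zeta$.

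Given $(J,\Xi',\nu')$, the original rows indexed by $J$ are still independent and uniform. Hence $\mathbb E\,Y(\hat s(\nu'))^2\le j$, and $Y(\hat s(\nu'))\le j\kappa/32$ with probability at least $1-\zeta$.

So, with probability at least $1-6\zeta$, both $(\Xi,\nu)$ and $(\Xi',\nu')$ are typical and $\hat s(\nu)\neq\hat s(\nu')$. By (6), event (4) then holds. Some value of $(\Xi,\Xi',J)$ has conditional probability at least $1-6\zeta$, and it provides $p$ and $q$. ∎

### B.3. A Sparse Code

For $y\in\{0,1\}^r$, define the weighted size
$$\omega(y)=\frac2{r^2}\sum_{i=1}^r(r-i)y_i\ \le\ \frac{2|y|}r.$$
A *check* requires a given set of bits to have even sum, and $\operatorname{syn}(y)$ is the number of checks that $y$ violates. The following random construction is of the type introduced by Gallager (1963) and Sipser & Spielman (1996).

**Lemma B.3.** *Let $0<\zeta\le1/100$ and $\kappa=\zeta^2/64$. There are $\gamma_0>0$ and an integer $D$ with the following property. For all large $r$, there is a family of at most $(1-\kappa)r$ checks, each on at most $D$ bits and with each bit in at most $D$ checks, such that*
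$$\operatorname{syn}(y)\le\gamma_0r\quad\Longrightarrow\quad|y|\le\operatorname{syn}(y)\ \text{ or }\ \omega(y)\ge\tfrac12-\zeta.$$

*Proof.* We use two random families. In both, choices are independent and uniform, and repeated incidences are reduced modulo 2.

In the first family, each bit chooses 8 checks among $\lceil\kappa r\rceil$. Reveal the $8l$ choices of a set of $l$ bits one at a time. Each repeats an earlier choice with conditional probability at most $8l/(\kappa r)$. The probability that some $l$-set has at least $2l$ repeats is therefore at most
$$\Big(\frac{er}l\Big)^l2^{8l}\Big(\frac{8l}{\kappa r}\Big)^{2l}=\Big(\frac{2^{14}e\,l}{\kappa^2r}\Big)^l.$$
This is at most $4^{-l}$ when $l\le\alpha r$, where $\alpha=2^{-18}\kappa^2$. With fewer than $2l$ repeats, at least $4l$ checks are chosen exactly once. So, with probability at least $2/3$, every word with $|y|\le\alpha r$ violates at least $|y|$ checks.

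In the second family, each bit chooses $D'$ checks among $M=\lceil(1-4\kappa)r\rceil\le r$, where $1+e^{-2D'\alpha}\le2^\kappa$. Let $|y|>\alpha r$. Its vector of violations is a sum modulo 2 of $D'|y|$ uniform basis vectors. By Fourier inversion on $\{0,1\}^M$, it takes any given value with probability at most
$$2^{-M}\sum_{i=0}^M\binom Mi\Big|1-\frac{2i}M\Big|^{D'|y|}\le2^{1-M}\big(1+e^{-2D'\alpha}\big)^M\le2\cdot2^{-(1-5\kappa)r}.$$
Choose $\gamma_0$ so that at most $2^{\kappa r}$ vectors of $\{0,1\}^r$ have weight at most $\gamma_0r$.

For a uniform word, $\omega$ has mean $(r-1)/(2r)$. By Hoeffding's inequality, for $r\ge1/\zeta$, at most $2^re^{-\zeta^2r/8}\le2^{(1-8\kappa)r}$ words have $\omega<1/2-\zeta$. The probability that one of them has $|y|>\alpha r$ and violates at most $\gamma_0r$ checks is thus at most $2\cdot2^{-2\kappa r}$. For large $r$, the two families together satisfy the implication with positive probability.

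Finally, let $D=\lceil(8+D')/\kappa\rceil$, and split each check into as few checks of size at most $D$ as possible. This adds at most $\kappa r$ checks. A violated check has a violated piece, so the implication is preserved. The total number of checks is at most $(1-2\kappa)r+2\le(1-\kappa)r$. ∎

### B.4. Embedding the Code Among the Near-Medians

**Lemma B.4.** *Let $\zeta,\kappa$ be as in Lemma B.3 and let $A\ge1$. There are $c_0,K_1>0$ such that, for all large $r$, there is an instance on $n_0\in[r,K_1r]$ items that satisfies (a) and (b) of Lemma B.2 and has the following property. If $\nu,\nu'$ have excess loss at most $c_0/r$ under $p_0$ and $\hat s(\nu)\ne\hat s(\nu')$, then $d_\tau(\nu,\nu')\ge1/2-3\zeta$.*

*Proof.* Let $\mathcal C$ be the code defined by the checks of Lemma B.3. Its dimension is at least $\kappa r$. Below, "bounded" means bounded in terms of $\zeta$.

**Step 1: a quadratic energy.** To the *primary* bits $y_1,\dots,y_r$, add $D$ auxiliary bits for each check. These $k\le(D+1)r$ bits together are the *controllers*, numbered with the primary bits first. Also add $K=\lceil5(D+1)/\zeta\rceil$ *followers* $y_{i,1},\dots,y_{i,K}$ for each primary bit. Set
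$$H=\sum_{\text{checks }P}\Big(\sum_{i\in P}y_i-2\sum_{u\text{ auxiliary to }P}y_u\Big)^2+\sum_{i,l}(y_i-y_{i,l})^2.$$
Then $H$ is at least the number of violated checks plus the number of followers that differ from their primary bit. Every codeword extends to a zero of $H$.

List the followers after the controllers. On binary inputs, we can write
$$H=\sum_u\alpha_uy_u+\sum_{u<v}\beta_{uv}\,y_u(1-y_v)$$
with integer coefficients, where $\beta_{uv}\ne0$ only if $u$ is a controller. The absolute values of the coefficients involving any one bit sum to at most a bounded integer $\Delta$.

**Step 2: items.** Take *skeleton* items $z_0,\dots,z_{2k+2r}$. An item is in *gap* $g$ if it is ranked after $z_{g-1}$ and before $z_g$. For each bit, add an item called a *switch*. It has a left gap, representing 0, and a right gap, representing 1:

| Switch | Left gap | Right gap |
|---|---|---|
| controller $i$ | $i$ | $k+r+i$ |
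| follower $(i,l)$ | $k+i$ | $2k+2r+1-i$ |

There are $n_0=Kr+3k+2r+1\le(1+\zeta)Kr$ items. Let $v_1,\dots,v_r$ be the primary switches and let $Z=\{z_{k+1},\dots,z_{k+r}\}$.

Fix a ranking $\nu$, and let $\operatorname{inv}$ be its number of inverted skeleton pairs. A switch is *disturbed* if an endpoint of one of its gaps belongs to an inverted skeleton pair. An undisturbed switch is *good* if it lies in one of its gaps, and *misplaced* otherwise. Write $\operatorname{dis}$ and $\operatorname{mis}$ for the numbers of disturbed and misplaced switches. Each gap serves at most $K$ switches, so $\operatorname{dis}\le4K\operatorname{inv}$.

Read the bit of each good switch from its gap, and set all other bits to 0. The table gives the following facts about good switches.

- (F1) A switch comes after the right endpoint of its left gap exactly when its bit is 1.
- (F2) If $u<v$ and $u$ is a controller, then $v$ precedes $u$ exactly when $y_u(1-y_v)=1$.
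- (F3) If $i<i'$, follower $(i,l)$ precedes follower $(i',l')$ exactly when $y_{i,l}=0$.
- (F4) A primary switch has $s_i(\nu)=2y_i-1$.

**Step 3: the distribution.** Introduce three kinds of arcs.

- *Skeleton arcs:* $z_i\to z_{i'}$ for all $i<i'$, with multiplicity $8K(\Delta+1)$.
- *Gap arcs:* $z_{g-1}\to u$ and $u\to z_g$ for each switch $u$ and each of its two gaps $g$, with multiplicity $\Delta+1$.
- *Energy arcs:* $|\alpha_u|$ arcs from $u$ to the right endpoint of its left gap, and $|\beta_{uv}|$ arcs $u\to v$. The direction is reversed when the coefficient is negative.

Let $\Psi(\nu)$ count violated arcs with multiplicity. The gap and energy arcs form a multigraph of bounded degree, so they split into a bounded number of matchings. The skeleton arcs are a bounded number of copies of a linear order. Let $p_0$ be the uniform mixture of distributions realizing these $K_0$ arc sets, where $K_0$ is bounded. By (3),
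$$N_0L_{p_0}=\text{const}+\Psi/K_0.$$

Let $\Psi_0$ be $\Delta+1$ times the number of switches, plus the sum of the absolute values of the negative coefficients. Put $e(\nu)=\Psi(\nu)-\Psi_0$.

A good switch violates $\Delta+1$ of its gap arcs, and a misplaced one violates $2(\Delta+1)$. By (F1) and (F2), energy arcs whose switches are all good contribute their term of $H$, plus their share of $\Psi_0$. The other energy arcs number at most $\Delta(\operatorname{mis}+\operatorname{dis})$. Therefore
$$e(\nu)\ge H+8K(\Delta+1)\operatorname{inv}+(\Delta+1)(\operatorname{mis}-\operatorname{dis})-\Delta(\operatorname{mis}+\operatorname{dis})\ge H+\operatorname{mis}+\operatorname{dis}.\tag{7}$$

If the skeleton is in order and the switches encode a zero of $H$, then $e=0$. Such rankings are medians, which proves (a) by (F4). It also follows that
$$e(\nu)=K_0N_0\big(L_{p_0}(\nu)-L^\star_{p_0}\big).$$

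**Step 4: clusters.** Let $\gamma=\min\big(\gamma_0/2,\ \zeta/4,\ 1/(16A^2)\big)$ and $\mathcal G=\{\nu:e(\nu)\le\gamma r\}$. Since $N_0=O(r^2)$, the set $\mathcal G$ contains all rankings of excess loss at most $c_0/r$, for some $c_0>0$.

Take $\nu,\nu'\in\mathcal G$, with primary words $y,y'$. By (7), $\operatorname{syn}(y\oplus y')\le2\gamma r$. Lemma B.3 leaves two cases:
$$\textit{near: }\ |y\oplus y'|\le2\gamma r,\qquad\qquad\textit{far: }\ \omega(y\oplus y')\ge\tfrac12-\zeta.$$
In the far case, $|y\oplus y'|\ge r/5>4\gamma r$. Nearness is therefore an equivalence relation on $\mathcal G$. Choose a representative of each class, and let $\hat s(\nu)$ be the value of $s$ at the representative of $\nu$. Outside $\mathcal G$, let $\hat s=s$.

For near rankings, (7) and (F4) show that their vectors $s$ differ in at most $4\gamma r$ coordinates. Hence $\|\hat s-s\|\le4\sqrt{\gamma r}\le\sqrt r/A$, which is (b).

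If $\nu,\nu'\in\mathcal G$ have different values of $\hat s$, they are far. By (7), all but at most $2\gamma r$ followers are good and agree with their primary bit in both rankings. By (F3), the number of discordant follower pairs is at least
$$K^2\sum_i(r-i)\mathbf 1\{y_i\ne y_i'\}-2\gamma r\cdot Kr\ \ge\ \frac{K^2r^2}2\Big(\frac12-2\zeta\Big).$$
Dividing by $N_0\le(1+\zeta)^2K^2r^2/2$ gives $d_\tau(\nu,\nu')\ge1/2-3\zeta$. ∎

### B.5. Proof of Theorem 3.1

Choose $\zeta\le1/100$ such that $(1-\zeta)^3(1-6\zeta)(\frac12-3\zeta)\ge\delta_0$. Take $\kappa$ from Lemma B.3, then $A$ from Lemma B.2, then $c_0,K_1$ from Lemma B.4. Let $r_1\ge1/\zeta$ be large enough for all three lemmas. Put $r=\lfloor c_1\min(n,1/\eta)\rfloor$, where $c_1>0$ is small in terms of these constants. Let $T$ be $\eta$-accurate.

Suppose first that $r\ge r_1$, and take the instance of Lemma B.4. For small $c_1$ we have $n_0\le\zeta n$. Lemma B.1 then gives $\chi\ge(1-\zeta)^3$ and a statistic $T_0$ that is $\eta_0$-accurate with $\eta_0=2\eta$. Since $\eta r\le c_1$ and $N_0\le K_1^2r^2$, a small $c_1$ also ensures that $A\eta_0N_0\le r^{3/2}$ and $A\eta_0\le c_0/r$.

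Lemmas B.2 and B.4 now give two distributions at total variation distance $O(\eta/\sqrt r)$ whose images under $T_0$ are at Wasserstein distance at least $(1-6\zeta)(\frac12-3\zeta)$. Lifting them by Lemma B.1, we obtain $p,q$ on $n$ items with
$$\mathrm{TV}(p,q)\le\frac{C'\eta}{\sqrt{\min(n,1/\eta)}},\qquad W(T(p),T(q))\ge\delta_0,\tag{8}$$
where $C'$ depends only on $\delta_0$.

If $r<r_1$, then $\min(n,1/\eta)$ is bounded in terms of $\delta_0$. The pair $p_\pm$ of Appendix D.1 with $\varepsilon=4\eta$ gives (8), after enlarging $C'$.

Finally, divide the segment from $p$ to $q$ into $\lfloor\delta_0/\delta\rfloor$ equal pieces. By the triangle inequality, the endpoints of some piece have images at distance at least $\delta$. That piece has length at most $(2\delta/\delta_0)\mathrm{TV}(p,q)$. ∎

## C. Proof: Guarantees for the Pivot Statistic

We use the notation of Section 4.2. For $y=(y_1,\dots,y_n)\in(\mathbb R^B)^n$, put $\|y\|_*=(\frac1n\sum_i\|y_i\|_1^2)^{1/2}$. We have $0\le\Omega\le\log B$, and $\Omega$ is 1-strongly convex for $\|\cdot\|_*$ by Pinsker's inequality.

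### C.1. The Surrogate

**Lemma C.1.** *The entries of $R$ are at most $\rho$ in absolute value, and $S\otimes S\preceq R\otimes R$. In particular, $f_\sigma(\cdot,h)$ is concave.*

*Proof.* The diagonalization of $S$ is classical; see Mathias (1993). If $z^B=-1$, then
$$\sum_{c'=1}^B\operatorname{sgn}(c-c')z^{c'}=z^c\sum_{l=1}^{B-1}z^{-l}=z^c\,\frac{z+1}{z-1}.$$
So the vectors $B^{-1/2}(z^c)_c$ form an orthonormal eigenbasis of $S$. The eigenvalues are imaginary, with moduli $|\cot(l\pi/2B)|$ for odd $l<2B$. The matrix $R$ has the same eigenvectors and has these moduli as eigenvalues. Hence
$$|R_{cc'}|\le\frac2B\sum_{l\le B,\ l\text{ odd}}\frac{2B}{\pi l}\le\frac4\pi\Big(1+\frac{\log B}2\Big)\le\rho.$$
The matrix $S\otimes S$ is symmetric. In the product basis, the eigenvalues of $R\otimes R$ are the absolute values of those of $S\otimes S$, which gives the inequality. Concavity follows from (2), since $Q$ is linear in $x$. ∎

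Let $\mathcal I$ be the disjoint union of the $n$ items and the $t$ pivot indices. Give each item the weight $\mu_i=1/n$. For a pivot index $l$, set $\mu_l=-1/t$, $c_l=c_{I_l}$ and $x_l=e_{h_l}$. Then $Q-\widehat Q=\sum_{i\in\mathcal I}\mu_i\,e_{c_i}\otimes x_i$. Define
$$\phi(\sigma)=\Big(\big(\tfrac1nS_{c_ic_j}\big)_{i,j\in[n]},\ \big(-\operatorname{sgn}(\mu_i\mu_j)\,|\mu_i\mu_j|^{1/2}R_{c_ic_j}\big)_{i,j\in\mathcal I}\Big),$$
$$\psi(x,h)=\Big(\big(\tfrac1nx_i^\top Sx_j\big)_{i,j\in[n]},\ \big(|\mu_i\mu_j|^{1/2}x_i^\top Rx_j\big)_{i,j\in\mathcal I}\Big).$$
Expanding (2) gives $f_\sigma=\langle\phi,\psi\rangle$. Since $\sum_i|\mu_i|=2$, both vectors have squared norm at most $1+4\rho^2\le\Lambda^2$. Thus each $V_h$ is convex and $\Lambda$-Lipschitz, and
$$\|\theta_p-\theta_q\|\le2\Lambda\,\mathrm{TV}(p,q).\tag{9}$$

Let $y=x-x'$, extended by zero on the pivot indices. Passing from $x$ to $x'$ changes $x_i^\top Sx_j$ by at most $\|y_i\|_1+\|y_j\|_1$. It changes $x_i^\top Rx_j$ by at most $\rho$ times this amount. Consequently
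$$\|\psi(x,h)-\psi(x',h)\|\le\sqrt{4+8\rho^2}\,\|y\|_*\le\Lambda\|x-x'\|_*.\tag{10}$$

### C.2. Selecting the Guess

**Lemma C.2.** *Let $(V_h)$ be $M$ convex, $\Lambda$-Lipschitz functions on a Euclidean space, and let $a,b>0$. Let $w(\theta)$ be the weights given by Steps 2 and 3 of Algorithm 1 at $\theta$. Then*
$$\sum_hw_h(\theta)V_h(\theta)\ge\max_hV_h(\theta)-b\log M-2a\Lambda^2,\qquad\|w(\theta)-w(\theta')\|_1\le\frac{\|\theta-\theta'\|}{2\sqrt{ab}}.$$

*Proof.* Log-sum-exp is smooth, convex and increasing in each coordinate. By the chain rule for subgradients, the minimizer $u$ satisfies
$$\frac{\theta-u}a=\sum_hw_hg_h\quad\text{for some }g_h\in\partial V_h(u).$$
In particular $\|\theta-u\|\le a\Lambda$, so $|V_h(\theta)-V_h(u)|\le a\Lambda^2$ for all $h$. The entropy of $w$ is at most $\log M$, so $\sum_hw_hV_h(u)\ge\max_hV_h(u)-b\log M$. This proves the first claim.

Use primes for the objects attached to $\theta'$. Convexity gives
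$$\langle g_h,u-u'\rangle\ge V_h(u)-V_h(u')\ge\langle g_h',u-u'\rangle.$$
Therefore
$$\frac1a\big\langle(\theta-\theta')-(u-u'),\,u-u'\big\rangle\ge\sum_h(w_h-w_h')\big(V_h(u)-V_h(u')\big)=b\sum_h(w_h-w_h')\log\frac{w_h}{w_h'}.$$
The left side is at most $\|\theta-\theta'\|^2/(4a)$. The right side is at least $b\|w-w'\|_1^2$, by two applications of Pinsker's inequality. ∎

### C.3. Proof of Theorem 4.2

**Accuracy.** Define
$$G(\sigma,\nu)=\frac1{n^2}\sum_{i,j}\operatorname{sgn}(\sigma(i)-\sigma(j))\operatorname{sgn}(\nu(i)-\nu(j))=\Big(1-\frac1n\Big)\big(1-2d_\tau(\sigma,\nu)\big),$$
and $G_p(\nu)=\mathbb E_pG(\Sigma,\nu)$. If $\sigma^\star$ is a median of $p$, then $L_p(\nu)-L_p^\star\le G_p(\sigma^\star)-G_p(\nu)$.

Each item shares its cell with fewer than $n/B$ others. Replacing the ranks of one ranking by its cells therefore changes $G$ by at most $1/B$.

Let $x^\star$ and $h^\star$ assign the items and the pivots to their cells under $\sigma^\star$. For each $\sigma$, the first term of (2) is then at least $G(\sigma,\sigma^\star)-2/B$. Moreover, $\widehat Q$ is the average of $t$ independent vectors $e_c\otimes e_{c'}$ with mean $Q$. The quadratic form $R\otimes R$ is at most $\rho^2$ on each such vector, so the penalty has expectation at most $\rho^2/t$. Hence
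$$\mathbb E_I\max_hV_h(\theta_p)\ge G_p(\sigma^\star)-\frac2B-\frac{\rho^2}t-\lambda\log B.$$

Conversely, given the pivots and the guess, the output $\nu$ satisfies $\mathbb E\operatorname{sgn}(\nu(i)-\nu(j))=x_i^\top Sx_j$. The penalty and $\Omega$ are nonnegative, so
$$\mathbb E[G_p(\nu)\mid I,h]\ge V_h(\theta_p)-1/B.$$
By Lemma C.2 with $M=B^t$, the expected excess loss is at most
$$\frac3B+\frac{\rho^2}t+\lambda\log B+bt\log B+2a\Lambda^2\le7\beta\le\eta.$$

**The common seed.** We use correlated sampling, as in Kleinberg & Tardos (2002). To sample from a probability vector $w$, draw independent standard exponential variables $E_h$ and return the minimizer of $E_h/w_h$. With the same variables, $w$ and $w'$ both return an index $h$ of their common support with probability
$$\Big(\sum_{g}\max\Big(\frac{w_g}{w_h},\frac{w_g'}{w_h'}\Big)\Big)^{-1}\ge\frac{\min(w_h,w_h')}{\sum_g\max(w_g,w_g')}.$$
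Summing over $h$ shows that the two samples differ with probability at most $\|w-w'\|_1$.

The seed consists of the pivots, one such exponential family for Step 3, one for each item in Step 5, and a uniform tie-breaking order. These are mutually independent and do not depend on $p$.

**Robustness.** Run the algorithm on $p$ and $q$ with the same seed, and let $\varepsilon=\mathrm{TV}(p,q)$. Condition on the pivots. By (9), Lemma C.2 and $t\le2\rho^2/\beta$, the guesses differ with probability at most
$$\frac{\Lambda\varepsilon}{\sqrt{ab}}\le18\rho^4\beta^{-3/2}\varepsilon.$$

Suppose that both runs choose $h$, and let $x,x'$ be their maximizers in Step 4. By Lemma C.1, both objectives are $\lambda$-strongly concave for $\|\cdot\|_*$. Adding the two optimality inequalities and using (9) and (10) gives
$$\lambda\|x-x'\|_*^2\le\langle\theta_p-\theta_q,\ \psi(x,h)-\psi(x',h)\rangle\le2\Lambda^2\varepsilon\,\|x-x'\|_*.$$
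So the expected fraction of items that change bucket is at most $\|x-x'\|_*\le18\rho^3\varepsilon/\beta$.

A pair changes order only if one of its items changes bucket, so $d_\tau$ is at most twice this fraction. Altogether,
$$\mathbb E\,d_\tau(\nu,\nu')\le\big(18\rho^4\beta^{-3/2}+36\rho^3\beta^{-1}\big)\varepsilon\le36\rho^4\beta^{-3/2}\varepsilon.\qquad∎$$

## D. Proofs: Large Amplitudes and Total Variation

### D.1. Proof of Proposition 3.3

*Upper bound.* For $0<\varepsilon\le1$, let $p_\pm$ give mass $(1\pm\varepsilon)/2$ to a ranking $\sigma$ and the remaining mass to its reverse. Then $\mathrm{TV}(p_+,p_-)=\varepsilon$. The excess loss of $\nu$ under $p_+$ is $\varepsilon\,d_\tau(\nu,\sigma)$, and the same holds for $p_-$ with the reverse of $\sigma$. For any $\eta$-accurate $T$, the triangle inequality gives
$$W(T(p_+),T(p_-))\ge1-2\eta/\varepsilon.$$
Take $\varepsilon=2\eta/(1-\delta)$. If this exceeds 1, the bound is trivial.

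*Lower bound.* Let $x_p$ be the Euclidean projection of $m(p)/(4\eta)$ onto the convex hull of the vectors $m(\sigma)$. Choose $T(p)$ with $m(T(p))=x_p$. The point $x_p$ maximizes $\langle m(p),x\rangle-2\eta\|x\|^2$ on that hull, so $T$ is $\eta$-accurate by (1).

Projection is 1-Lipschitz, so $\|x_p-x_q\|\le\mathrm{TV}(p,q)/(2\eta)$. The independent coupling gives
$$W(T(p),T(q))\le\frac{1-\langle x_p,x_q\rangle}2\le\frac12+\frac{\|x_p-x_q\|^2}8\le\frac12+\frac{\mathrm{TV}(p,q)^2}{32\eta^2}.$$
Reaching $\delta$ therefore requires $\mathrm{TV}(p,q)\ge4\eta\sqrt{2\delta-1}$. ∎

### D.2. Proof of Proposition 4.1

*Subsampling.* Let $\hat p$ be the empirical distribution of $k=\lceil1/(4\eta^2)\rceil$ draws. The quantity $\max_\nu|L_{\hat p}(\nu)-L_p(\nu)|$ is at most the average absolute error of the $N$ pairwise frequencies. Its expectation is at most $1/(2\sqrt k)\le\eta$. Since $\mathbb EL^\star_{\hat p}\le L_p^\star$, the statistic is $\eta$-accurate. Coupling the draws one by one gives (i), as $k\le\eta^{-2}$.

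*Gaussian perturbation.* We bound $\mathbb E\max_\nu\langle\Gamma,m(\nu)\rangle$ by the dyadic argument of de la Vega (1983). Write $m(\nu)=\sum_{l\ge1}m_l(\nu)$, where $m_l$ keeps the pairs first separated by the cells $\lceil2^l\nu(i)/n\rceil$. Then $\|m_l(\nu)\|^2\le2^{2-l}$, and $m_l$ takes at most $2^{ln}$ values. The Gaussian maximal inequality gives
$$\mathbb E\max_\nu\langle\Gamma,m(\nu)\rangle\le\sum_{l\ge1}\sqrt{2^{3-l}\,l\,n\log2}=C_1\sqrt n$$
for an absolute $C_1$.

Comparing the output with a median shows that noise of scale $\tau$ causes an expected excess loss of at most $\tau C_1\sqrt n/2$. Take $\tau=c\eta/\sqrt n$ with $c=1/C_1$. By Pinsker's inequality, the two Gaussian laws are at total variation distance at most $\|m(p)-m(q)\|/(2\tau)\le\mathrm{TV}(p,q)/\tau$. This gives (ii). ∎

### D.3. Proof of Theorem 3.4

The lower bound follows from Proposition 4.1.

For the upper bound, let $T$ be $\eta$-accurate. Put $\zeta=(1-\delta)/6$, $\kappa=1$ and $r=\lfloor c_1\min(n,\eta^{-2})\rfloor$, with $c_1\le1/4$ small in terms of $\delta$. If $r$ is below the threshold of Lemma B.2, then $\min(n,\eta^{-2})$ is bounded in terms of $\delta$, and Proposition 3.3 suffices.

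Otherwise, take $n_0=2r$. Lemma B.1 gives $\chi\ge1/8$ and an $8\eta$-accurate statistic $T_0$. Apply Lemma B.2 with $p_0$ uniform, $\mathcal C=\{0,1\}^r$, $\hat s=s$ and $\eta_0=8\eta$. Every ranking is a median of $p_0$, so (a) holds. Condition (b) is trivial, and (c) holds because $\eta\sqrt r\le\sqrt{c_1}$.

We obtain $p,q$ with $\mathrm{TV}(p,q)=O_\delta(\eta/\sqrt r)$ whose outputs under $T_0$ differ with probability at least $\delta$ in every coupling. By Lemma B.1, $\mathrm{TV}(T(\tilde p),T(\tilde q))\ge\delta$. ∎
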